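\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\ito}{I\times\Omega}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Parameter-uniform error estimates for a damage model]{A priori error estimates uniform in penalty and viscosity for a non-smooth damage model and its optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dG(0)cG(1) discretization with mass lumping of a simplified gradient enhanced damage model, in which an elliptic PDE is coupled with a non-smooth ODE. The domain is a convex polytope, the meshes are quasi-uniform and satisfy the discrete maximum principle, and the body is initially undamaged. For loads of bounded variation in time with values in $L^\infty$, we bound the spatial error of the nonlocal damage variable pointwise by the worst-case error for the Poisson equation plus a term of order $h^2$. This gives order $h^2$ in $L^2$. All spatial orders hold up to logarithms. The constants do not depend on the penalty parameter, the viscosity or the time grid, and the one-field and rate-independent limits are included. For the optimal control problem with a bounded desired damage, the optimal values converge with order $\tau+h^2$, uniformly in these parameters. Under a quadratic growth condition the controls converge with order $\tau^{1/2}+h$. The proof rests on a pair of almost positive operators which carry supersolutions between the continuous and the discrete problem.
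\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the finite element approximation of the problem of minimizing
\[
j(l)=\frac12\|\varphi-\varphi_d\|^2_{L^2(\ito)}+\frac12\|d-d_d\|^2_{L^2(\ito)}+\frac{\alpha_l}2\|\partial_tl\|^2_{L^2(\ito)}
\]
over $U=\{l\in H^1(I;L^2(\Omega)):l(0)=0\}$, $I=(0,T)$, where the states solve
\begin{align}
-\alpha\Delta\varphi+\beta(\varphi-d)&=l,& \varphi|_{\partial\Omega}&=0,\label{pde}\\
\delta\,\partial_td&=\max\{\beta(\varphi-d)-r,0\},& d(0)&=0.\label{ode}
\end{align}
Holtmannsp\"otter and R\"osch \cite{HR} studied this system as a simplification of the two-field damage model of \cite{DH,MS}. The penalty parameter $\beta$ ties the local damage $d$ to the nonlocal damage $\varphi$, and $\delta$ is a viscosity. Both are regularization parameters. The limit $\beta=\infty$ is a one-field gradient damage model, and the limit $\delta=0$ is rate-independent.

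For the dG(0)cG(1) method, the orders proved in \cite{HR} are $\tau+h^{3/2-\epsilon}$ for the states and, under quadratic growth, $\tau^{1/2}+h^{3/4-\epsilon}$ for the controls. The experiments there suggest order $h^2$ for $\varphi$. The analysis requires $\tau\beta/\delta$ to be small, and its constants grow exponentially with $\beta T/\delta$, a quantity which equals $500$ in the first of those experiments. It therefore gives no information when the regularized model is close to the models it is meant to approximate.

Our aim is to obtain the full order of convergence on the whole range
\begin{equation}\label{range}
1\le\beta\le\infty,\qquad 0\le\delta<\infty,\qquad 0\le r<\infty ,
\end{equation}
with constants independent of these parameters and with no relation between them and $\tau,h$. We work on convex polytopes with quasi-uniform meshes. In contrast to \cite{HR}, we lump the mass matrix and assume that the off-diagonal entries of the stiffness matrix are nonpositive. Up to powers of $|\log h|$, the results are as follows.
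\begin{itemize}
\item[(i)] Let the load have bounded variation in time with values in $L^\infty(\Omega)$. Then the spatial error of $\varphi$ at any point is bounded by a multiple of $h^2$ plus the worst error at that point for the Poisson equation with bounded data. It is of order $h^2$ in $L^2(\Omega)$. The spatial error of $d$ is of order $h^2$ in $L^1(\Omega)$ and $h^{3/2}$ in $L^2(\Omega)$ (Theorem~\ref{thm:space}).
\item[(ii)] If $\partial_tl(\cdot,x)$ is bounded and of bounded variation, uniformly in $x$, the temporal error is of order $\tau$ (Theorem~\ref{thm:time}). Every locally optimal control has this regularity.
\item[(iii)] If $d_d$ is bounded, the optimal values converge with order $\tau+h^2$. Under quadratic growth the controls converge with order $\tau^{1/2}+h$. Here $\beta,\delta,r$ enter only through the growth condition and the norm of the optimal control (Theorems~\ref{thm:value} and~\ref{thm:control}).
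\end{itemize}
Loading and unloading may alternate arbitrarily often, and nothing is assumed about the active or biactive sets. We do not optimize the power of the logarithm, and we do not claim that the order for the controls is sharp.

The main difficulty lies in (i). Each time step is an obstacle problem whose obstacle is the result of the previous step, so adding up the errors of the steps loses a factor $1/\tau$. We use instead that $d$ is the least supersolution of a linear equation $Ld=f$ among the functions which are nondecreasing in time. A Galerkin projection preserves supersolutions but not monotonicity in time, and interpolation does the opposite. We construct two operators with $L_h\Theta_+=\Theta_-L$ which are both positive up to an error of order $h^2$, so that $\Theta_+$ almost preserves both properties. They are obtained by averaging products of the continuous and the discrete heat semigroup over the diffusion time $s$, with a density that decays essentially like $h^2s^{-2}$. This tail dominates the discretization error on every scale, and it costs only logarithms in accuracy.

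We turn to related work. The linear version of \eqref{pde}--\eqref{ode} is treated in \cite{HRV}. For $\beta=\infty$ and $\delta>0$ one obtains the unidirectional diffusion equation, for which Akagi and Kimura \cite{AK} proved existence and comparison by iterating obstacle problems. Its time derivative is formally a one-phase Stefan problem; see \cite{RW} for error estimates for such problems. Discretizations of rate-independent systems are analyzed in \cite{MPPS,Bar,RSS} by energy methods, which do not give second order in space. The preprint \cite{HHLL} uses a maximum norm contraction for a rate-independent one-field model and obtains a first order bound in time and a posteriori bounds. For a single obstacle problem, almost second order pointwise estimates go back to Baiocchi \cite{Bai} and Nitsche \cite{Nit}, and they were combined with quadratic growth in \cite{MT}. With unbounded data, second order can fail even in $L^2$ \cite{CM}. We are not aware of a previous second order estimate in space which covers general loads and is uniform in $\beta$ and $\delta$.

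Some of our tools are borrowed. The smoothing of supersolutions of convex equations is Krylov's idea \cite{Kry}, and positive intertwinings are familiar from Markov processes \cite{RP}. The temporal estimate follows \cite{Rul,NSV}, and the linear semigroup estimates use standard methods from \cite{Tho,Dav}.

Section~2 formulates the system on the range \eqref{range}. Section~3 contains the error analysis for the states, first in time and then in space. Section~4 treats the control problem.

\section{The coupled system and its limit cases}

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex polygon or polyhedron, and fix $\alpha>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and we add the index $\ito$ for $L^2(\ito)$. Further, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, $\|\cdot\|_{p\to q}$ is an operator norm, $v_\pm=\max\{\pm v,0\}$, and $\dist(x)$ is the distance to $\partial\Omega$. In Sections~2 and~3, the constants $c,C,\kappa$ depend only on $\Omega$, $\alpha$ and the regularity constants of the meshes. The parameters \eqref{range} are called \emph{regular} if $\beta<\infty$ and $\delta>0$.

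Let $A=-\alpha\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and put
\[
G=A^{-1},\qquad K=\beta(A+\beta)^{-1},\qquad B=AK=\beta(\Id-K).
\]
For $\beta=\infty$ we set $K=\Id$, $B=A$ and $(A+\beta)^{-1}=0$. Let $W$ be the domain of $B^{1/2}$ with the inner product $(v,v')_B=(B^{1/2}v,B^{1/2}v')$. Since $\beta\ge1$, we have $\|v\|\le C\|v\|_B$. On $W$ we define
\[
\RR(v)=\int_\Omega\Big(rv+\frac\delta2v^2\Big)dx\quad\text{if }v\ge0,\qquad\RR(v)=\infty\quad\text{otherwise}.
\]
Subdifferentials are taken with respect to $(\cdot,\cdot)_B$. With $u=Gl$, equation \eqref{pde} gives $\beta(\varphi-d)=B(u-d)$. For regular parameters, \eqref{pde}--\eqref{ode} is therefore equivalent to
\begin{equation}\label{state}
u-d\in\partial\RR(\partial_td),\qquad d(0)=0,\qquad\varphi=Kd+(A+\beta)^{-1}l .
\end{equation}
We take \eqref{state} as the definition of the states for all parameters.

\begin{proposition}\label{prop:exist}
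For every $l\in U$, problem \eqref{state} has a unique solution $d\in H^1(I;W)$. Weakly convergent loads in $U$ give strongly convergent states in $L^2(\ito)$.
\end{proposition}
\begin{proof}
For $z=u-d$ the problem reads $\partial_tz+\partial\RR^*(z)\ni\partial_tu$, $z(0)=0$, and $0$ minimizes the conjugate function $\RR^*$. Such a gradient flow has a unique solution, and $\|\partial_tz\|_{L^2(I;W)}\le\|\partial_tu\|_{L^2(I;W)}$; see \cite[Theorem~3.6]{Bre}. If $l^n\rightharpoonup l$ in $U$, then $u^n\to u$ in $L^2(I;W)$ by the Aubin--Lions lemma. The monotonicity of $\partial\RR$ gives
$\frac12\frac d{dt}\|d^n-d\|_B^2\le(u^n-u,\partial_td^n-\partial_td)_B$, and the second claim follows.
\end{proof}

We equip $U$ with $(l,k)_U=(\partial_tl,\partial_tk)_{\ito}$ and introduce
\begin{equation}\label{star}
|k|_\circ=\int_\Omega\max_t|k(t,x)|\,dx,\qquad\|l\|_*=\sup\{(l,k)_U:k\in U,\ |k|_\circ\le1\}.
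\end{equation}
Integration by parts shows that $\|l\|_*$ is finite if $\partial_tl(\cdot,x)$ is bounded and of bounded variation, uniformly in $x$.

\section{Numerical analysis of the state equation}

\subsection{Semidiscretization in time}
Let $0=t_0<\dots<t_M=T$ be any grid, with steps $\tau_m=t_m-t_{m-1}$ and $\tau=\max\tau_m$. A sequence $f=(f_1,\dots,f_M)$ is identified with the function equal to $f_m$ on $(t_{m-1},t_m]$. We always set $f_0=0$, write $\hat f$ for the piecewise linear interpolant, and define
\[
(Df)_m=\frac{f_m-f_{m-1}}{\tau_m},\qquad\|f\|_{\infty,\infty}=\max_m\|f_m\|_\infty,\qquad\|f\|_{1,\infty}=\sum_m\tau_m\|f_m\|_\infty .
\]
Note that $\|f\|_{\infty,\infty}\le\|Df\|_{1,\infty}$. For a sequence of loads $l_m$, the scheme is
\begin{equation}\label{scheme}
u_m-d_m\in\partial\RR((Dd)_m),\qquad u=A^{-1}\Pi l,\qquad\varphi=Kd+(A+\beta)^{-1}\Pi l .
\end{equation}
In this subsection $\Pi=\Id$; we carry it along for later use. Each step minimizes a strongly convex functional and is uniquely solvable for every step size. When a distinction is needed, the solution is denoted by $(\varphi_\tau,d_\tau)$.

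For $l\in U$ we take $l_m=l(t_m)$. Then \eqref{scheme} is the implicit Euler method for the gradient flow in Proposition~\ref{prop:exist}, and it converges in $L^\infty(I;W)$ as $\tau\to0$ \cite{NSV}. The dG(0) method with exact integration uses the interval means of $l$ instead. By Lemma~\ref{lem:comp}(b), this changes the states by at most $C\tau\|\partial_tl\|_{L^\infty(\ito)}$.

Let the parameters be regular, and put $L=\delta D+B$ and
\begin{equation}\label{w}
w=\beta(\varphi-d)=K\Pi l-Bd=\Pi l-A\varphi .
\end{equation}
The scheme reads $\delta Dd=(w-r)_+$, or equivalently
\begin{equation}\label{compl}
Dd\ge0,\qquad\zeta:=Ld-K\Pi l+r\ge0,\qquad\zeta\,Dd=0 .
\end{equation}
Here $\zeta=(r-w)_+$. Solving for $d_m$ gives
\begin{equation}\label{rec}
d_m=\max\Big\{d_{m-1},\ \frac{\delta d_{m-1}+\beta\tau_m(\varphi_m-r/\beta)}{\delta+\beta\tau_m}\Big\}.
\end{equation}
In particular, $\varphi_m$ and $d_m$ are bounded functions.

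We need two lower triangular matrices acting on the time index,
\[
J=\beta(\beta+\delta D)^{-1},\qquad\mu=\beta(\Id-J)=\delta JD .
\]
If $y=Jf$, then $(\beta+\delta/\tau_m)y_m=\beta f_m+(\delta/\tau_m)y_{m-1}$ and $\beta\sum\tau_my_m+\delta y_M=\beta\sum\tau_mf_m$. So $J$ has nonnegative entries and is a contraction for $\|\cdot\|_{\infty,\infty}$ and for $\|\cdot\|_{1,\infty}$. The same holds for $e^{-t\mu}=e^{-\beta t}e^{\beta tJ}$, $t\ge0$. These matrices commute with $D$. Since $JL=\beta(\Id-JK)=K(A+\mu)$, we have
\begin{equation}\label{factor}
L^{-1}K=J(A+\mu)^{-1}=J\int_0^\infty e^{-p\mu}e^{-pA}\,dp .
\end{equation}

\begin{lemma}\label{lem:comp}
Let the parameters be regular.
\begin{itemize}
\item[(a)] If $D\tilde d\ge0$ and $L\tilde d\ge K\Pi l-r$, then $d\le\tilde d$.
\item[(b)] For two loads $l,l'$, both $|d_m-d'_m|$ and $|\varphi_m-\varphi'_m|$ are bounded pointwise by $A^{-1}\Pi k$, where $k=\max_n|l_n-l'_n|$.
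\end{itemize}
\end{lemma}
\begin{proof}
We use the following maximum principle:
\begin{equation}\label{mp}
f_{m-1}\le0\ \text{ and }\ (Lf)_m\le0\text{ on }\{f_m>0\}\quad\Longrightarrow\quad f_m\le0 .
\end{equation}
Indeed, the hypotheses give $(\delta/\tau_m+\beta)(f_m)_+\le\beta K(f_m)_+$, and $\|K\|_{2\to2}\le1$.

For (a), let $f=d-\tilde d$ and suppose $f_{m-1}\le0$. Where $f_m>0$ we have $d_m>\tilde d_m\ge\tilde d_{m-1}\ge d_{m-1}$. Hence $\zeta_m=0$ and $(Lf)_m\le0$ there, and \eqref{mp} applies. For (b), the sequence $d+A^{-1}\Pi k$ satisfies the hypotheses of (a) for the load $l'$, and the roles of $l,l'$ can be exchanged. The bound for $\varphi$ follows from $KA^{-1}+(A+\beta)^{-1}=A^{-1}$.
\end{proof}

\begin{lemma}\label{lem:bounds}
Let the parameters be regular and $\Lambda=\|Dl\|_{1,\infty}<\infty$. Then
\[
|w|\le\Lambda,\qquad\|Dd\|_{p,\infty}\le C\|Dl\|_{p,\infty}\quad(p=1,\infty),\qquad|d|+|\varphi|\le C\Lambda .
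\]
\end{lemma}
\begin{proof}
With $y=d_m-d_{m-1}=\frac{\tau_m}\delta(w_m-r)_+$, formula \eqref{w} gives
\[
w_m+\beta y=w_{m-1}+K\Pi(l_m-l_{m-1})+\beta Ky .
\]
As $y$ is a continuous nondecreasing function of $w_m$, the supremum of the left side is $\sup w_m+\beta\sup y$. Since $Ky\le\sup y$, we get $\sup w_m\le\sup w_{m-1}+\|l_m-l_{m-1}\|_\infty$. Where $y>0$ we have $w_m\ge0$, and where $y=0$ we have $w_m\ge w_{m-1}-\|l_m-l_{m-1}\|_\infty$. Hence $|w|\le\Lambda$.

Let $v=Dd$ and $q_m=\|(Dl)_m\|_\infty$. Where $v_m>0$, the quantity $Ld-K\Pi l$ equals $-r$ at step $m$, and it is at least $-r$ at step $m-1$. Thus $(Lv)_m\le q_mK1$ there. By \eqref{mp} and \eqref{factor},
\[
0\le v\le\int_0^\infty(Je^{-p\mu}q)\,(e^{-pA}1)\,dp .
\]
The second bound follows from $\int_0^\infty\|e^{-pA}1\|_\infty\,dp\le C$, and it implies the third.
\end{proof}

\begin{remark}[Limit cases]\label{rem:limit}
Fix the grid and a bounded load, and let regular parameters $(\beta_n,\delta_n)$ tend to an arbitrary pair $(\beta,\delta)$. Along a subsequence, $w^n$ converges weakly$^*$ in $L^\infty$, so $\varphi^n=A^{-1}(\Pi l-w^n)$ converges uniformly. Then $d^n$ converges uniformly as well, by \eqref{rec} if $\beta<\infty$ and by $d^n=\varphi^n-w^n/\beta_n$ if $\beta=\infty$. The limit satisfies \eqref{compl} with $\zeta=\delta Dd-w+r$ and $w=B(u-d)$, so it is the solution of \eqref{scheme}.

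Hence Lemma~\ref{lem:comp}(b) and the bounds for $d$ and $\varphi$ in Lemma~\ref{lem:bounds} hold for all parameters. The former extends to loads in $L^2(\Omega)$ by continuity, and to \eqref{state}, with $k=\max_t|l-l'|$, by letting $\tau\to0$.
\end{remark}

\begin{theorem}\label{thm:time}
For all parameters \eqref{range} and all $l\in U$ with $\|l\|_*<\infty$,
\[
\|\varphi-\varphi_\tau\|_{L^\infty(I;L^2(\Omega))}+\|d-d_\tau\|_{L^\infty(I;L^2(\Omega))}\le C\tau\|l\|_* .
\]
\end{theorem}
\begin{proof}
Set $(Dl)_{M+1}=0$. For a sequence $k$ we have $(l,\hat k)_U=\sum_m((Dl)_m-(Dl)_{m+1},k_m)$. Choose $k_m$ to be the sign of the first factor times an arbitrary function $\chi\ge0$. This yields
\begin{equation}\label{bv}
\sum_{m=1}^M|(Dl)_m-(Dl)_{m+1}|\le\|l\|_*\quad\text{a.e. in }\Omega .
\end{equation}
In particular $|Dl|\le\|l\|_*$ on every grid, so $|\partial_tl|\le\|l\|_*$. By Remark~\ref{rem:limit}, replacing $l$ with $\hat l$ changes the continuous states by at most $C\tau\|l\|_*$. We may thus assume $l=\hat l$.

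Put $z=u-d$, $z_m=u_m-d_{\tau,m}$, $v=Dd_\tau$ and $e=d-\hat d_\tau$. Then $z\in\partial\RR(\partial_td)$, and $z_m\in\partial\RR(v_m)$ for $0\le m\le M$. The cyclic monotonicity of $\partial\RR$ gives
\[
(z_m-z,\partial_td-v_m)_B\le0,\qquad(z_{m-1}-z,\partial_td-v_m)_B\le\mathcal E_m ,
\]
where $\mathcal E_m=(z_m-z_{m-1},v_m-v_{m-1})_B\ge0$. On $(t_{m-1},t_m)$, the error $e$ is a convex combination of $z_m-z$ and $z_{m-1}-z$. Hence $\frac d{dt}\|e\|_B^2\le2\mathcal E_m$ there. Using $\sum_m(v_m,v_m-v_{m-1})_B\ge0$ and summation by parts, we obtain
\begin{align*}
\|e(t)\|_B^2&\le2\tau^2\sum_m\frac{\mathcal E_m}{\tau_m}=2\tau^2\sum_m((Du)_m-v_m,v_m-v_{m-1})_B\\
&\le2\tau^2\sum_m((Dl)_m-(Dl)_{m+1},Kv_m).
\end{align*}
By \eqref{bv} and Lemma~\ref{lem:bounds}, this is at most $C\tau^2\|l\|_*^2$. Finally $\varphi-\hat\varphi_\tau=Ke$, and the piecewise linear and piecewise constant states differ by at most $C\tau\|l\|_*$.
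\end{proof}

\subsection{Discretization in space}
Consider a shape regular, quasi-uniform simplicial mesh of $\Omega$ of size $h$, with nodes $x_i$ and hat functions $\psi_i$. The following is assumed from now on.

\begin{assumption}\label{ass:mesh}
$(\nabla\psi_i,\nabla\psi_k)\le0$ whenever $x_i$ is an interior node and $k\ne i$.
\end{assumption}

This holds for planar Delaunay meshes and for meshes without obtuse dihedral angles. Let $V_h\subset H^1_0(\Omega)$ be the space of linear elements. We identify it with the functions on the interior nodes, which carry the masses $m_i=\int_\Omega\psi_i$, and we write $(\cdot,\cdot)_h$ for the corresponding inner product. In $V_h$, the symbol $1$ denotes the vector of ones. The nodal $L^1$ and $L^2$ norms are equivalent to the usual ones, and \cite[Chapter~15]{Tho}
\begin{equation}\label{quad}
|(v,\chi)-(v,\chi)_h|\le Ch^2\|\nabla v\|\|\nabla\chi\|\le Ch\|v\|\|\nabla\chi\|\qquad(v,\chi\in V_h).
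\end{equation}
Define $A_h$ and $\Pi_h$ by $(A_hv,\chi)_h=\alpha(\nabla v,\nabla\chi)$ and $(\Pi_hf,\chi)_h=(f,\chi)$ for all $\chi\in V_h$. The adjoint $\Pi_h^*$ is the inclusion of $V_h$ in $L^2(\Omega)$. The operators $e^{-sA_h}$, $\Pi_h$ and $\Pi_h^*$ are positive contractions in the maximum norm.

The fully discrete states $(\varphi_{\tau h},d_{\tau h})$ are defined by \eqref{scheme}, with $(L^2(\Omega),A,\Pi)$ replaced everywhere by $(V_h,A_h,\Pi_h)$. For regular parameters this means
\begin{gather*}
\alpha(\nabla\varphi_m,\nabla\chi)+\beta(\varphi_m-d_m,\chi)_h=(l_m,\chi)\qquad\forall\chi\in V_h,\\
\delta(Dd)_m=\max\{\beta(\varphi_m-d_m)-r,0\}\qquad\text{at the nodes}.
\end{gather*}
Lemmas~\ref{lem:comp} and~\ref{lem:bounds} and the passage to the limit in Remark~\ref{rem:limit} hold for this scheme with the same proofs. The required bound for $\int_0^\infty\|e^{-pA_h}1\|_\infty\,dp$ follows from Lemma~\ref{lem:heat}(b) below.

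The operator $G_h=A_h^{-1}\Pi_h$ is the usual Galerkin approximation of $G$. Its worst error at a point $x$ is
\[
\omega_h(x)=\sup\{|(Gg-G_hg)(x)|:\|g\|_\infty\le1\}.
\]
We put $\lambda=2+|\log h|$ and write $a\lesssim b$ for $a\le C\lambda^Cb$. Until Theorem~\ref{thm:space} we assume $h\le h_0$, where $h_0>0$ is a sufficiently small constant.

\subsection{Estimates for the heat kernels}
Nothing in this subsection involves $\beta$, $\delta$, $r$ or the time grid. We regard $E(s)=e^{-sA}$ and $E_h(s)=e^{-sA_h}\Pi_h$ as self-adjoint operators on $L^2(\Omega)$, and we use the same symbol for an operator and its kernel. Write $\Omega=\bigcap_k\{\pi_k>0\}$ with finitely many affine functions $\pi_k$ of unit slope, and put $b_s=\sum_ke^{-\pi_k/\sqrt s}$.

\begin{lemma}\label{lem:heat}
The following estimates hold.
\begin{itemize}
\item[(a)] $\|\partial_s^n(E_h-E)(s)\|_{2\to2}\le Ch^2s^{-1-n}e^{-cs}$ for $s>0$ and $n=0,1,2$.
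\item[(b)] $\|e^{-sA}\|_{2\to\infty}+\|e^{-sA_h}\|_{2\to\infty}\le Cs^{-N/4}e^{-cs}$ for $s>0$.
\item[(c)] $E(s)(x,y)+E_h(s)(x,y)\le Cs^{-N/2}e^{-|x-y|/\sqrt s}$ for $s\ge h^2/4$.
\item[(d)] Let $s\ge h^2$ and $0\le t\le s$. Each $P\in\{e^{-tA},e^{-tA_h},\Pi_h,\Pi_h^*\}$ satisfies $Pb_s\le Cb_s$ and $1-P1\le Cb_s$. On the side of $V_h$, functions are restricted to the interior nodes.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The spectra of $A$ and $A_h$ lie in $[2c,\infty)$ for some $c>0$. Let $z$ lie on the contour $\{c+te^{\pm i\pi/4}:t\ge0\}$, and put
\[
v=(A-z)^{-1}f,\qquad v_h=(A_h-z)^{-1}\Pi_hf,\qquad\chi=(A_h-z)^{-1}\Pi_hg .
\]
With the Ritz projection $R_h$ and bilinear pairings, the three equations give
\[
(R_hv-v_h,g)=z(v-R_hv,\chi)+z\big((R_hv,\chi)-(R_hv,\chi)_h\big).
\]
The spectral theorem yields $\|Av\|+|z|^{1/2}\|\nabla v\|\le C\|f\|$ and $|z|\|\chi\|+|z|^{1/2}\|\nabla\chi\|\le C\|g\|$. From $\|v-R_hv\|\le Ch^2\|Av\|$ and \eqref{quad} we get $\|v-v_h\|\le Ch^2\|f\|$. Integrating against $z^ne^{-sz}$ along the contour proves (a).

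(b) Both semigroups are symmetric and contractive in $L^1$. Nash's inequality holds on $H_0^1(\Omega)$, and hence on $V_h$ with the nodal norms. Nash's argument \cite[Section~2.4]{Dav} gives the factor $s^{-N/4}$, and the spectral gap gives the decay.

(c), (d) Let $a_{ik}=\alpha(\nabla\psi_i,\nabla\psi_k)$. For an interior node $x_i$, summation over all nodes gives $\sum_ka_{ik}=0$ and $\sum_ka_{ik}x_k=0$. By Taylor's formula,
\[
\Big|\sum_ka_{ik}e^{\xi\cdot x_k}\Big|\le Cm_i|\xi|^2e^{\xi\cdot x_i}\qquad\text{if }h|\xi|\le20 .
\]
So $e^{C|\xi|^2t+\xi\cdot x}$ is a positive supersolution of the discrete heat equation, as it is of the continuous one. Since $b_s\ge1$ on $\partial\Omega$, the maximum principle gives (d) for the semigroups. For $\Pi_h$ and $\Pi_h^*$, (d) holds because they average over distances at most $h\le\sqrt s$.

The same supersolutions, with $\xi$ along the coordinate axes, show that the kernel of $e^{-sA_h/2}$ has bounded row integrals against the weight $e^{2|x-y|/\sqrt s}$. By (b), this kernel is at most $Cs^{-N/2}$. In the composition $e^{-sA_h/2}e^{-sA_h/2}$, the intermediate point has distance at least $|x-y|/2$ from $x$ or from $y$. This gives (c) for $E_h$ at the nodes, and interpolation gives it everywhere. For $E$ it follows from the Gaussian bound.
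\end{proof}

We have to compare the two schemes in both directions. Let therefore $(H_1,A_1,\Pi_1)$ and $(H_2,A_2,\Pi_2)$ be the triples $(L^2(\Omega),A,\Id)$ and $(V_h,A_h,\Pi_h)$, \emph{in either order}. The operators $E_i,K_i,B_i,L_i$ are defined accordingly. Define operators from $H_1$ to $H_2$ by
\[
Y(s,t)=e^{-\frac{s+t}2A_2}\,\Pi_2\Pi_1^*\,e^{-\frac{s-t}2A_1},\qquad Y_s=Y(s,0),\qquad Y_s^{(n)}=\partial_t^nY(s,0).
\]
Their kernels refer to the Lebesgue measure and the nodal masses. We have $Y_s\ge0$ and $Y_s1\le1$. Exchanging the triples replaces $Y_s^{(n)}$ by $(-1)^n$ times its adjoint. We write $\tn{\cdot}$ for the larger of the norms $\|\cdot\|_{\infty\to\infty}$ and $\|\cdot\|_{1\to1}$.

\begin{lemma}\label{lem:sup}
For $s\ge h^2$ and $n=1,2$,
\begin{gather}
\tn{Y_s^{(n)}}\lesssim h^2s^{-1-n}e^{-cs},\label{s1}\\
\|Y_s\Pi_1-E_2(s)\|_{\infty\to\infty}\lesssim h^2s^{-1}e^{-cs},\qquad\|\partial_sE_2(s)\|_{\infty\to\infty}\lesssim s^{-1}e^{-cs}.\label{s2}
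\end{gather}
Moreover, $\|\omega_h\|\lesssim h^2$.
\end{lemma}
\begin{proof}
\emph{Locality.} Put $R_s=200\lambda\sqrt s$, and let $h^2\le s\le1$, $|t|\le s/2$ and $|x-y|\ge R_s$. By Lemma~\ref{lem:heat}(c), the kernels of $Y(s,t)$, $Y_s\Pi_1$ and $E_i(s+t)$ at $(x,y)$ are at most $Ch^{80}$. Their third derivatives in $t$ are at most $Cs^{-3-N/2}\le Ch^{-9}$, by Lemma~\ref{lem:heat}(b) and the spectral theorem. Difference quotients with step $h^{30}$ show that the first two derivatives at $t=0$ are at most $Ch^{20}$. It therefore suffices to integrate all kernels over $|x-y|\le R_s$. For $s\ge1$ we integrate over $\Omega$.

\emph{Proof of \eqref{s1}.} We may take $H_2=V_h$. Then
\[
Y(s,t)=E(s)+(E_h-E)(\tfrac{s+t}2)\,E(\tfrac{s-t}2),
\]
so $\|Y_s^{(n)}\|_{2\to2}\le Ch^2s^{-1-n}$. For an interior node $x$ and $y\in\Omega$, put
\begin{equation}\label{chiv}
\chi=E_h(s/4)(x,\cdot)\in V_h,\qquad v=E(s/4)(\cdot,y)\in H_0^1(\Omega).
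\end{equation}
The semigroup property gives
\begin{equation}\label{upper}
|Y_s^{(n)}(x,y)|=|(Y^{(n)}_{s/2}v,\chi)_h|\le Ch^2s^{-1-n}\|v\|\|\chi\| .
\end{equation}
Since $\|v\|\|\chi\|\le Cs^{-N/2}e^{-cs}$, locality yields \eqref{s1}.

\emph{Proof of \eqref{s2}.} The kernel of $\partial_sE_2(s)$ is at most $Cs^{-1-N/2}e^{-cs}$, which gives the second bound. Depending on the order of the triples, $Y_s\Pi_1-E_2(s)$ equals
\[
E(\tfrac s2)\,(E_h-E)(\tfrac s2)\qquad\text{or}\qquad e^{-sA_h/4}\big(E_h(\tfrac s4)E(\tfrac s2)-E_h(\tfrac{3s}4)\big).
\]
By Lemma~\ref{lem:heat}(a) and (b), both operators have $\|\cdot\|_{2\to\infty}\le Ch^2s^{-1-N/4}e^{-cs}$. Locality and the Cauchy--Schwarz inequality give the first bound.

Finally, $(E_h-E)(s)$ is the adjoint of the first of these operators minus the second. Its kernel thus has $L^2(\Omega\times\Omega)$ norm at most $Ch^2s^{-1-N/4}e^{-cs}$. By locality, the function $x\mapsto\int|(E_h-E)(s)(x,y)|\,dy$ has $L^2$ norm $\lesssim h^2s^{-1}e^{-cs}$. For $s\le h^2$ this function is at most $2$. Since $G_h-G=\int_0^\infty(E_h-E)(s)\,ds$, we obtain $\|\omega_h\|\lesssim h^2$.
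\end{proof}

The next lemma strengthens \eqref{s1} to a pointwise bound by the positive kernel at a later time. It has to hold up to the boundary.

\begin{lemma}\label{lem:dom}
There is a constant $\kappa_0$ such that, for $h^2\lambda^{\kappa_0}\le s\le\lambda^{-4}$, $\lambda^3s\le s'\le2\lambda^3s$ and $n=1,2$,
\begin{align}
|Y_s^{(n)}(x,y)|&\le h^2\lambda^{\kappa_0}s^{-1-n}\,Y_{s'}(x,y)+Ch^2,\label{dom1}\\
|Y_s^{(n)}1|&\le h^2\lambda^{\kappa_0}s^{-1-n}\,(1-Y_{s'}1)+Ch^2.\label{dom2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: a lower bound for $E$.} We claim that, for a constant $\kappa_1$ and all $0<R\le1$,
\begin{equation}\label{lower}
E(R^2)(z,z')\ge\lambda^{-\kappa_1}R^{-N}\quad\text{if }|z-z'|\le2R\text{ and }\dist(z),\dist(z')\ge\lambda^{-3}R .
\end{equation}
Suppose first that two points are at most $C\sqrt t$ apart and at least $\sqrt t/C$ away from $\partial\Omega$. By convexity they lie well inside a box in $\Omega$ whose sides are comparable to $\sqrt t$. Domain monotonicity and scaling give $E(t)\ge ct^{-N/2}$ for such points.

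Now fix a ball $B(x_*,2\varrho)\subset\Omega$, and put $\vartheta_k=2^{-k}R$ for $1\le k\le k_*=\lceil3\log_2\lambda\rceil$. By convexity, the ball with centre $z+\vartheta_k(x_*-z)$ and radius $\varrho\vartheta_k$ has distance at least $\varrho\vartheta_k$ from $\partial\Omega$. In the Chapman--Kolmogorov formula we pass from $z$ through these balls in the order $k=k_*,\dots,1$, using the time $\vartheta_k^2$ to reach the $k$th ball. Each step contributes a factor at least $c$, and the total time is at most $R^2/3$. We do the same from $z'$ and join the two largest balls in the remaining time. This gives $E(R^2)(z,z')\ge c^{2k_*+1}R^{-N}$, which is \eqref{lower}.

\emph{Step 2: proof of \eqref{dom1}.} We may take $H_2=V_h$. By locality we may assume $|x-y|\le R_s$. Let $\chi,v\ge0$ be as in \eqref{chiv}. If one of them has norm at most $h^8$, then the right side of \eqref{upper} is at most $Ch^2$. So let both norms exceed $h^8$.

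We have $v=e^{-sA/8}v_0$ with $\|v_0\|\le Ch^{-3/2}$. Splitting the spectrum at $80\lambda/s$ gives
\[
\alpha\|\nabla v\|^2\le\frac{80\lambda}s\big(\|v\|^2+e^{-20\lambda}\|v_0\|^2\big)\le\frac{C\lambda}s\|v\|^2 .
\]
The same argument applies to $\chi$. Put $\bar v=v/\|v\|$, $\bar\chi=\chi/\|\chi\|$, $R^2=s'-s/2$ and
\[
\Omega'=\{z\in\Omega:|z-y|\le R,\ \dist(z)\ge\lambda^{-3}R\}.
\]
For small $h$ we have $2R_s\le R\le1$. Let $f\in\{\bar v,\bar\chi\}$, so that $\|\nabla f\|\le C\lambda^2/R$. By Lemma~\ref{lem:heat}(c), the $L^2$ norm of $f$ outside $B(y,R)$ is at most $1/4$. By Hardy's inequality $\|f/\dist\|\le2\|\nabla f\|$, the same holds on $\{\dist<\lambda^{-3}R\}$. The H\"older and Gagliardo--Nirenberg inequalities now yield
\[
\frac1{16}\le\Big(\int_{\Omega'}f^2\Big)^2\le\|f\|_3^3\int_{\Omega'}f\le C\|\nabla f\|^{N/2}\int_{\Omega'}f .
\]
Hence $\int_{\Omega'}f\ge c\lambda^{-N}R^{N/2}$, and \eqref{lower} gives $(E(R^2)\bar v,\bar\chi)\ge c\lambda^{-\kappa_1-2N}$. On the other hand, \eqref{quad} and Lemma~\ref{lem:heat}(a) give
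\[
|(Y_{R^2}\bar v,\bar\chi)_h-(E(R^2)\bar v,\bar\chi)|\le Ch\sqrt{\lambda/s}+Ch^2R^{-2}\le C\lambda^{(1-\kappa_0)/2}.
\]
For $\kappa_0\ge2\kappa_1+4N+2$ and small $h$, we conclude that
\[
Y_{s'}(x,y)=(Y_{R^2}v,\chi)_h\ge c\lambda^{-\kappa_1-2N}\|v\|\|\chi\| .
\]
Together with \eqref{upper} this proves \eqref{dom1}.

\emph{Step 3: proof of \eqref{dom2}.} Lemma~\ref{lem:heat}(d) gives $0\le1-Y(s,t)1\le Cb_s$. If $\dist(x)\ge R_s$, the difference quotient argument used for locality yields $|Y_s^{(n)}1(x)|\le Ch^{20}$.

Otherwise $\dist(x)\le\sqrt{s'}$. Comparison with a half-space shows that $E(s'/2)1\le1-c(C_1)$ on $\{\dist\le C_1\sqrt{s'}\}$, for every $C_1$. If $H_2=L^2(\Omega)$, we use $Y_{s'}1\le E(s'/2)1$. If $H_2=V_h$, we choose $C_1$ so large that $E_h(s'/2)(x,\cdot)$ has mass at most $1/2$ outside that set. In both cases $1-Y_{s'}1(x)\ge c$. After enlarging $\kappa_0$, \eqref{dom2} follows from \eqref{s1}.
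\end{proof}

\subsection{Transfer of supersolutions}
In this subsection the parameters are regular. Put $\varepsilon=h^2\lambda^{\kappa_0+4}$ and
\[
\rho(s,t)=\frac\varepsilon{s^2t}\quad\text{for }\varepsilon\le t\le s,\qquad\rho(s,t)=0\quad\text{otherwise}.
\]
Direct integration gives
\begin{equation}\label{rho}
\iint\rho\,ds\,dt=1,\qquad\int\rho(s,t)\,ds\le\frac1t,\qquad\iint\rho\,\min\{s,1\}\,ds\,dt\lesssim h^2 .
\end{equation}
For $\nu_1,\dots,\nu_k\in\{0,\beta,\mu\}$ we define an operator from sequences in $H_1$ to sequences in $H_2$ by
\[
\Big[\frac{\theta^n}{(\sigma+\nu_1)\cdots(\sigma+\nu_k)}\Big]=\iint\rho(s,t)\,e^{-t\mu}\int_{(0,\infty)^k}e^{-\sum_ip_i\nu_i}\,Y^{(n)}_{s+\sum_ip_i}\,dp\,ds\,dt ,
\]
and we extend this notation linearly. The integrals converge absolutely, because $s\ge\varepsilon$ and the semigroups decay exponentially. All these operators commute with $D$.

The notation is justified as follows. Let $A_2e_2=ae_2$ and $A_1e_1=be_1$, and put $\sigma=(a+b)/2$ and $\theta=(b-a)/2$. Then $(Y_s^{(n)}e_1,e_2)=\theta^ne^{-s\sigma}(\Pi_2\Pi_1^*e_1,e_2)$. So the corresponding matrix element of $[F]$ is $F(\sigma,\theta,\mu)$ times a factor independent of $F$. Consequently, algebraic identities between symbols hold for the operators. Multiplication by $A_2$ from the left multiplies the symbol by $\sigma-\theta$, and multiplication by $A_1$ from the right multiplies it by $\sigma+\theta$. We define
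\begin{equation}\label{Theta}
\Theta_\pm=\Big[\Big(1\mp\frac\theta{\sigma+\beta}\Big)\Big(1\pm\frac\theta{\sigma+\mu}\Big)\Big].
\end{equation}

\begin{proposition}\label{prop:transfer}
We have $L_2\Theta_+=\Theta_-L_1$. There is a number $\eta\lesssim h^2$ such that, for $\Theta\in\{\Theta_+,\Theta_-\}$ and bounded sequences $f$:
\begin{itemize}
\item[(a)] if $f\ge0$, then $\|(\Theta f)_-\|_{p,\infty}\le\eta\|f\|_{p,\infty}$ for $p=1,\infty$;
\item[(b)] $\Theta1\le1+\eta$;
\item[(c)] if $Df\ge0$, then $\int_\Omega(\Theta f)_m\le(1+\eta)\int_\Omega f_m$ for every $m$.
\end{itemize}
\end{proposition}
\begin{proof}
Recall that $JL_i=\beta(A_i+\beta)^{-1}(A_i+\mu)$. Hence $JL_2\Theta_+$ and $\Theta_-JL_1$ both have the symbol
\[
\frac{\beta(\sigma-\theta+\mu)(\sigma+\theta+\mu)}{(\sigma+\beta)(\sigma+\mu)} ,
\]
which proves the identity.

Expanding \eqref{Theta} gives $\Theta_\pm=\int_\varepsilon^\infty e^{-t\mu}Z^\pm(t)\,dt$ with
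\[
Z^\pm(t)=\int_t^\infty\Big(\rho(s,t)Y_s\pm\rho_1(s,t)Y_s^{(1)}-\rho_2(s,t)Y_s^{(2)}\Big)ds,
\]
where
\begin{align*}
\rho_1(s,t)&=\int_0^\infty\rho(s-p,t-p)\,dp-\int_0^\infty e^{-q\beta}\rho(s-q,t)\,dq,\\
\rho_2(s,t)&=\int_0^\infty\!\!\int_0^\infty e^{-q\beta}\rho(s-p-q,t-p)\,dp\,dq .
\end{align*}
Both functions vanish outside $\{\varepsilon\le t\le s\}$. Let $t\le z$. By \eqref{rho}, the integrals over $s\le z$ of the two terms of $\rho_1$ are at most $1$ and $z/t$, and that of $\rho_2$ is at most $z$. This gives the first of the bounds
\begin{equation}\label{rhon}
\int_0^z|\rho_n(s,t)|\,ds\le\frac{2z^n}t,\qquad\int|\rho_n(s,t)|\,dt\le2s^{n-1}\qquad(n=1,2).
\end{equation}
The second holds because $\rho$ has mass one.

Consider the terms of $Z^\pm(t)$ with $n=1,2$ and $s\le\lambda^{-4}$. We apply \eqref{dom1} and average over $s'\in[\lambda^3s,2\lambda^3s]$. Apart from the remainder $Ch^2$, these terms are then bounded by an integral of $Y_{s'}$ over $s'\ge t$, with the weight
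\[
\sum_{n=1}^2\int_{s'/(2\lambda^3)}^{s'/\lambda^3}|\rho_n(s,t)|\,\frac{h^2\lambda^{\kappa_0}}{\lambda^3s^{2+n}}\,ds\le\frac{48h^2\lambda^{\kappa_0+3}}{s'^2\,t}\le\rho(s',t).
\]
They are thus absorbed by the first term of $Z^\pm(t)$. Only the remainders $Ch^2$ and the terms with $s>\lambda^{-4}$ can contribute to the negative part of the kernel $Z=Z^\pm$. By \eqref{s1} and \eqref{rhon},
\begin{equation}\label{neg}
\int\tn{Z(t)_-}\,dt\lesssim h^2+h^2\int_{\lambda^{-4}}^\infty s^{-2}\,ds\lesssim h^2 .
\end{equation}
Since $e^{-t\mu}$ is a positive contraction in both norms, (a) follows.

Next, since $\rho$ has mass one,
\[
1-\int Z^\pm(t)1\,dt=\iint\Big(\rho\,(1-Y_s1)\mp\rho_1Y_s^{(1)}1+\rho_2Y_s^{(2)}1\Big)ds\,dt .
\]
The same absorption, with \eqref{dom2} in place of \eqref{dom1}, shows that the negative part of this function is $\lesssim h^2$. With \eqref{neg} we get $\int Z(t)_+1\,dt\le1+\eta$. This implies (b), because $0\le e^{-t\mu}1\le1$.

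The adjoint of $Z^\pm(t)$ is $Z^\mp(t)$ for the opposite order of the triples. Hence also $\int(Z(t)_+)^*1\,dt\le1+\eta$. If $Df\ge0$, then $0\le(e^{-t\mu}f)_m\le f_m$, and (c) follows.
\end{proof}

It remains to show that these operators are accurate. We write $P\approx P'$ if $P-P'$ has operator norm $\lesssim h^2$ with respect to both $\|\cdot\|_{\infty,\infty}$ and $\|\cdot\|_{1,\infty}$. Let $Q=\iint\rho\,e^{-t\mu}\,ds\,dt$. This is a positive contraction acting on the time index alone. By \eqref{rho} and $e^{-t\mu}-\Id=-\int_0^te^{-p\mu}\mu\,dp$,
\begin{equation}\label{Q}
\|Qf-f\|_{\infty,\infty}\lesssim h^2\big(\|f\|_{\infty,\infty}+\|\mu f\|_{\infty,\infty}\big).
\end{equation}

\begin{lemma}\label{lem:cons}
Let $\nu,\nu'\in\{0,\beta,\mu\}$.
\begin{itemize}
\item[(a)] $\big[\frac\theta{(\sigma+\nu)(\sigma+\nu')}\big]\approx0$, and the same holds with an additional factor $\frac\beta{\sigma+\beta}$.
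\item[(b)] $\big[\frac1{\sigma+\nu}\big]\Pi_1\approx Q(A_2+\nu)^{-1}\Pi_2$.
\item[(c)] $Q(A_2+\mu)^{-1}\Pi_2\approx(A_2+\mu)^{-1}\Pi_2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{s1} and $\iint(\varepsilon+p+q)^{-2}e^{-c(p+q)}\,dp\,dq\lesssim1$. The additional factor only averages over a further increase of $s$.

The second bound in \eqref{s2} and $\int_0^\infty\|E_2(p)\|_{\infty\to\infty}\,dp\le C$ give
\begin{equation}\label{shift}
\int_0^\infty\|E_2(s+p)-E_2(p)\|_{\infty\to\infty}\,dp\lesssim\min\{s,1\}\qquad(s\ge h^2).
\end{equation}
For (b), replace $Y_{s+p}\Pi_1$ first by $E_2(s+p)$, using \eqref{s2}, and then by $E_2(p)$, using \eqref{shift} and \eqref{rho}. For (c), write $(e^{-t\mu}-\Id)(A_2+\mu)^{-1}\Pi_2$ as
\[
\int_0^\infty e^{-(t+p)\mu}\big(E_2(p)-E_2(t+p)\big)\,dp-\int_0^te^{-p\mu}E_2(p)\,dp .
\]
For $t\ge\varepsilon$ its norm is $\lesssim\min\{t,1\}$, and \eqref{rho} applies again.
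\end{proof}

\subsection{The error estimates for the states}
We can now prove the main result.

\begin{theorem}\label{thm:space}
Let $\Omega$ be a convex polygon or polyhedron, and let the meshes be shape regular and quasi-uniform and satisfy Assumption~\ref{ass:mesh}. There are constants $C,\kappa$, depending only on $\Omega$, $\alpha$ and the mesh constants, with the following property. For all parameters \eqref{range}, all $h$, all time grids and all loads with
\[
\Lambda=\sum_{m=1}^M\|l_m-l_{m-1}\|_\infty<\infty,\qquad l_0=0,
\]
we have at every time step, with $\lambda=2+|\log h|$,
\begin{align}
|\varphi_\tau-\varphi_{\tau h}|&\le C(\omega_h+h^2\lambda^\kappa)\Lambda\quad\text{a.e. in }\Omega,\label{main1}\\
\|\varphi_\tau-\varphi_{\tau h}\|+\|d_\tau-d_{\tau h}\|_1&\le Ch^2\lambda^\kappa\Lambda,\label{main2}\\
\|d_\tau-d_{\tau h}\|&\le Ch^{3/2}\lambda^\kappa\Lambda.\label{main3}
\end{align}
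\end{theorem}
\begin{proof}
By Remark~\ref{rem:limit} we may assume that the parameters are regular, and by Lemma~\ref{lem:bounds} that $h\le h_0$. If $r>\Lambda$, the same lemma shows that $d_\tau=d_{\tau h}=0$, and \eqref{w} then reduces to a linear equation. The solutions are the same for $r=\Lambda$, so we may assume $r\le\Lambda$.

Let $\varphi^i,d^i,w^i,\zeta^i$ belong to the $i$th triple. By Lemma~\ref{lem:bounds},
\[
|w^1|\le\Lambda,\qquad0\le\zeta^1\le2\Lambda,\qquad0\le\delta Dd^1\le\Lambda,\qquad\|Dd^1\|_{1,\infty}\le C\Lambda .
\]
The symbol $\mathcal O$ denotes any sequence with $\|\mathcal O\|_{\infty,\infty}\lesssim h^2\Lambda$.

\emph{Step 1: $d^2\le\Theta_+d^1+\mathcal O$.} Put $e=L_2^{-1}K_2\Pi_2l-\Theta_+L_1^{-1}K_1\Pi_1l$. By \eqref{factor} and \eqref{Theta},
\[
e=J\Big((A_2+\mu)^{-1}\Pi_2-\Big[\frac1{\sigma+\mu}-\frac\theta{(\sigma+\beta)(\sigma+\mu)}\Big]\Pi_1\Big)l .
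\]
The operator in parentheses commutes with $D$ and is $\approx0$ by Lemma~\ref{lem:cons}. Thus $\|De\|_{1,\infty}\lesssim h^2\Lambda$. For $f=\Theta_+d^1+e$, Proposition~\ref{prop:transfer} and \eqref{compl} give
\[
L_2f=K_2\Pi_2l+\Theta_-\zeta^1-r\Theta_-1\ge K_2\Pi_2l-r-3\eta\Lambda .
\]
Since $Df=\Theta_+Dd^1+De$ and $Dd^1\ge0$, the numbers $c_m=\|((Df)_m)_-\|_\infty$ satisfy $\sum_m\tau_mc_m\lesssim h^2\Lambda$. We have $B_21\ge0$ and $0\le B_2^{-1}1=A_2^{-1}1+\beta^{-1}\le C$. Therefore
\[
\tilde d_m=f_m+\sum_{k\le m}\tau_kc_k+3\eta\Lambda\,B_2^{-1}1\qquad(m\ge1)
\]
satisfies $D\tilde d\ge0$ and $L_2\tilde d\ge K_2\Pi_2l-r$. Lemma~\ref{lem:comp}(a) yields $d^2\le\tilde d=\Theta_+d^1+\mathcal O$.

\emph{Step 2: the estimate for $\varphi$.} The symbol of $K_2\Theta_+$ is $\frac\beta{\sigma+\beta}(1+\frac\theta{\sigma+\mu})$. We insert $d^1=\varphi^1-w^1/\beta$ and use, in the term with $\varphi^1$, the identity
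\[
1+\frac\theta{\sigma+\mu}=\frac{\sigma+\theta}\sigma-\frac{\theta\mu}{\sigma(\sigma+\mu)} .
\]
This gives
\begin{align*}
K_2\Theta_+d^1={}&\Big[\frac1\sigma-\frac1{\sigma+\beta}\Big]A_1\varphi^1-\Big[\frac1{\sigma+\beta}\Big]w^1\\
&-\Big[\frac\beta{\sigma+\beta}\,\frac\theta{\sigma(\sigma+\mu)}\Big]\mu\varphi^1-\Big[\frac\theta{(\sigma+\beta)(\sigma+\mu)}\Big]w^1 .
\end{align*}
The sequence $\mu\varphi^1=J\delta Dd^1+(\Id-J)w^1$ is bounded by $3\Lambda$. By Lemma~\ref{lem:cons}(a), the second line is $\mathcal O$.

We can write $A_1\varphi^1=\Pi_1l-w^1=\Pi_1g$ with $|g|\le C\Lambda$. If $H_1=V_h$, this uses the right inverse of $\Pi_h$ which maps $\psi_i$ to the function equal to $(N+2)\psi_i-1$ on the support of $\psi_i$ and to zero elsewhere. Lemma~\ref{lem:cons}(b) now gives
\[
K_2\Theta_+d^1=\Big[\frac1\sigma\Big]\Pi_1g-\Big[\frac1{\sigma+\beta}\Big]\Pi_1l+\mathcal O=QA_2^{-1}\Pi_2g-Q(A_2+\beta)^{-1}\Pi_2l+\mathcal O .
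\]
As $K_2$ is a positive contraction, Step~1 and \eqref{scheme} imply
\[
\varphi^2\le QA_2^{-1}\Pi_2g+(\Id-Q)(A_2+\beta)^{-1}\Pi_2l+\mathcal O .
\]
If $H_2=V_h$, this inequality extends from the nodes to $\Omega$. In the maximum norm, $\mu$ is bounded by $2\beta$ and $(A_2+\beta)^{-1}$ by $1/\beta$. So the middle term is $\mathcal O$ by \eqref{Q}, and likewise $Q\varphi^1=\varphi^1+\mathcal O$. Moreover,
\[
|A_2^{-1}\Pi_2g-\varphi^1|=|(G-G_h)g|\le C\Lambda\omega_h .
\]
Hence $\varphi^2\le\varphi^1+C\Lambda\omega_h+\mathcal O$. Exchanging the triples proves \eqref{main1}. The bound for $\varphi$ in \eqref{main2} follows from Lemma~\ref{lem:sup}.

\emph{Step 3: the estimates for $d$.} By \eqref{rec}, $d_m(x)$ is a convex function of $(\varphi_1(x),\dots,\varphi_m(x))$. This function vanishes at zero and is $1$-Lipschitz for the maximum norm. Let $d^*$ be obtained by applying it to $\varphi_{\tau h}$ at every point of $\Omega$. Then $|d_\tau-d^*|$ obeys the bound \eqref{main1}. The function $d^*_m$ is convex on each element, and $d_{\tau h,m}$ is its nodal interpolant. Thus $d_{\tau h}\ge d^*$. Step~1 with $H_2=V_h$ and Proposition~\ref{prop:transfer}(c) give
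\[
\|d_{\tau h,m}-d_m^*\|_1=\int_\Omega(d_{\tau h,m}-d_{\tau,m})+\int_\Omega(d_{\tau,m}-d^*_m)\lesssim h^2\Lambda .
\]
This completes the proof of \eqref{main2}.

Finally, $\varphi_{\tau h}=R_hGg$ with $|g|\le C\Lambda$. On convex domains $\|\nabla Gg\|_\infty\le C\|g\|_\infty$ \cite{Fro}. On convex polygons and polyhedra with quasi-uniform meshes, $R_h$ is bounded in $W^{1,\infty}$ uniformly in $h$ \cite{RS,GLRS}. So $\varphi_{\tau h}$ and $d^*$ have spatial Lipschitz constants at most $C\Lambda$, and $|d_{\tau h}-d^*|\le Ch\Lambda$. Interpolation between $L^1$ and $L^\infty$ gives \eqref{main3}.
\end{proof}

\begin{remark}
The first load $l_1$ need not be small. Theorem~\ref{thm:space} therefore also covers an initial damage $d_0=Gg_0$ with $g_0\in L^\infty(\Omega)$, discretized by $G_hg_0$. One subtracts the initial damage from both states and $g_0$ from $l_1,\dots,l_M$, which increases $\Lambda$ by at most $\|g_0\|_\infty$.

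The term $\omega_h$ cannot be removed from a bound which is uniform in the parameters. For $r\ge\Lambda$ and $\beta=1$ the scheme is linear, and its order two is the best possible for linear elements. For $\beta=\infty$, $\delta=r=0$, $M=1$ and $l_1\ge0$, the error is exactly $(G-G_h)l_1$.
\end{remark}

Since $\Lambda\le T\|l\|_*$ by \eqref{bv}, Theorems~\ref{thm:time} and~\ref{thm:space} combine as follows.

\begin{theorem}\label{thm:total}
Let the domain and the meshes be as in Theorem~\ref{thm:space}. For all parameters \eqref{range} and all $l\in U$ with $\|l\|_*<\infty$,
\begin{align*}
\|\varphi-\varphi_{\tau h}\|_{L^\infty(I;L^2(\Omega))}+\|d-d_{\tau h}\|_{L^\infty(I;L^1(\Omega))}&\le C(\tau+Th^2\lambda^\kappa)\|l\|_*,\\
\|d-d_{\tau h}\|_{L^\infty(I;L^2(\Omega))}&\le C(\tau+Th^{3/2}\lambda^\kappa)\|l\|_* .
\end{align*}
\end{theorem}

\section{Error estimates for the optimal control problem}

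We keep the assumptions on the domain and the meshes. Let $\alpha_l>0$, $\varphi_d\in L^2(\ito)$ and $d_d\in L^\infty(\ito)$. The functional $j_{\tau h}$ is obtained from $j$ by using the fully discrete states. Fix $b_0\ge(2j(0)/\alpha_l)^{1/2}$. The zero load has zero states, so $j(0)=j_{\tau h}(0)$ does not depend on the parameters, and all global minimizers satisfy $\|l\|_U\le b_0$. In this section $c$ and $C$ may also depend on $T$, $\alpha_l$, $b_0$ and the norms of $\varphi_d$ and $d_d$. They remain independent of $\beta,\delta,r,\tau,h$. We abbreviate
\[
\mathcal E=\tau+h^2\lambda^\kappa .
\]

\subsection{The continuous and the discrete problem}
We consider
\[
(P)\quad\min_{l\in U}j(l)\qquad\text{and}\qquad(P_{\tau h})\quad\min_{l_{\tau h}\in V_h^M}j_{\tau h}(\hat l_{\tau h}).
\]
In $(P_{\tau h})$ the control is piecewise constant in time, and its cost is $\frac{\alpha_l}2\sum_m\tau_m^{-1}\|l_m-l_{m-1}\|^2$. This is the dG(0)cG(1) discretization of the control used in \cite{HR}. Both problems have global solutions, by Proposition~\ref{prop:exist} and the direct method.

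Let $\mathcal P$ be the orthogonal projection of $U$ onto $\{\hat l_{\tau h}:l_{\tau h}\in V_h^M\}$. The values of $\mathcal Pl$ at the grid points are the $L^2$ projections of $l(t_m)$ onto $V_h$. So $l$ and $\mathcal Pl$ have the same discrete states, and
\[
j_{\tau h}(l)=j_{\tau h}(\mathcal Pl)+\frac{\alpha_l}2\|l-\mathcal Pl\|_U^2 .
\]
The local and global minimizers of $j_{\tau h}$ on $U$ are therefore exactly the interpolants of the local and global solutions of $(P_{\tau h})$.

The regularity required by Theorem~\ref{thm:total} can be obtained without an optimality system.

\begin{lemma}\label{lem:reg}
Let $F$ be the sum of the two tracking terms of $j$ or of $j_{\tau h}$.
\begin{itemize}
\item[(a)] $|F(l)-F(l')|\le C|l-l'|_\circ$ whenever $\|l\|_U,\|l'\|_U\le b_0+1$.
\item[(b)] Every local minimizer of $j$ or $j_{\tau h}$ with $\|l\|_U\le b_0$ satisfies $\|l\|_*\le C$.
\item[(c)] $|j(l)-j_{\tau h}(l)|\le C(1+\|l\|_*)^2\,\mathcal E$ for all $l\in U$.
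\end{itemize}
\end{lemma}
\begin{proof}
Since $N\le3$, Lemma~\ref{lem:heat}(b) gives $\|G\|_{1\to2}+\|G_h\|_{1\to2}\le C$. By Lemma~\ref{lem:comp}(b) and Remark~\ref{rem:limit}, the states of $l$ and $l'$ differ by at most $C|l-l'|_\circ$ in $L^\infty(I;L^2(\Omega))$. As $|\cdot|_\circ\le C\|\cdot\|_U$, part (a) follows.

At a local minimizer we compare $l$ with $l-sk$ and let $s\downarrow0$. By (a) we get $\alpha_l(l,k)_U\le C|k|_\circ$ for all $k\in U$, which is (b).

For (c) we pass through the semidiscrete states and factor the differences of squares. The temporal errors and the spatial error of $\varphi$ are estimated in $L^2$ by Theorems~\ref{thm:time} and~\ref{thm:space}. The remaining term is at most
\[
\tfrac12\|d_\tau-d_{\tau h}\|_{L^1(\ito)}\,\|d_\tau+d_{\tau h}-2d_d\|_{L^\infty(\ito)} ,
\]
to which we apply \eqref{main2} and Lemma~\ref{lem:bounds}.
\end{proof}

\subsection{A priori error estimates}
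The first result needs no growth condition.

\begin{theorem}\label{thm:value}
For all parameters \eqref{range} and all $\tau,h$, every global solution $\bar l$ of $(P)$ and every global solution $l_{\tau h}$ of $(P_{\tau h})$ satisfy
\[
|j(\bar l)-j_{\tau h}(\hat l_{\tau h})|\le C(\tau+h^2\lambda^\kappa),\qquad0\le j(\hat l_{\tau h})-j(\bar l)\le C(\tau+h^2\lambda^\kappa).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:reg}(b) and (c) give
\[
j(\bar l)\le j(\hat l_{\tau h})\le j_{\tau h}(\hat l_{\tau h})+C\mathcal E\le j_{\tau h}(\bar l)+C\mathcal E\le j(\bar l)+2C\mathcal E .\qedhere
\]
\end{proof}

For the controls we use the growth condition of \cite{HR}.

\begin{theorem}\label{thm:control}
Let the parameters satisfy \eqref{range}. Let $\bar l\in U$ with $\|\bar l\|_U\le b_0$, and suppose that for some $\gamma>0$ and $\varrho\in(0,1]$
\[
\gamma\|l-\bar l\|^2_{\ito}\le j(l)-j(\bar l)\qquad\text{whenever }\|l-\bar l\|_U\le\varrho .
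\]
If $\tau+h^2\lambda^\kappa\le c\gamma\varrho^6$, then $(P_{\tau h})$ has a local solution $l_{\tau h}$ with
\[
\|\bar l-l_{\tau h}\|_{\ito}\le C(1+\gamma^{-1/2})\big(\tau^{1/2}+h\lambda^{\kappa/2}\big).
\]
The constants $c,C$ do not depend on $\beta,\delta,r,\gamma,\varrho,\tau,h$.
\end{theorem}
\begin{proof}
The functional $j_{\tau h}$ is weakly lower semicontinuous, so it has a minimizer $l^*$ on the ball $\|l-\bar l\|_U\le\varrho$. By Lemma~\ref{lem:reg}(a), $l^*$ also minimizes the convex function $C|l-l^*|_\circ+\frac{\alpha_l}2\|l\|_U^2$ on this ball. Hence there is a Lagrange multiplier $\xi\ge0$ with
\[
\|\alpha_ll^*+\xi(l^*-\bar l)\|_*\le C .
\]
Since $\|\bar l\|_*\le C$ by Lemma~\ref{lem:reg}(b), we get $(\alpha_l+\xi)\|l^*\|_*\le C(1+\xi)$, and so $\|l^*\|_*\le C$. For $k=l^*-\bar l$, the growth condition and Lemma~\ref{lem:reg}(c) yield
\[
\gamma\|k\|_{\ito}^2\le j_{\tau h}(l^*)-j_{\tau h}(\bar l)+C\mathcal E\le C\mathcal E .
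\]

It remains to show that $l^*$ lies in the interior of the ball. From $\max_tk^2\le2\int_I|k||\partial_tk|\,dt$ and \eqref{star} we obtain
\[
\|k\|_U^2\le\|k\|_*\,|k|_\circ\le C\|k\|_{\ito}^{1/2}\|k\|_U^{1/2}.
\]
Thus $\|k\|_U^6\le C\mathcal E/\gamma<\varrho^6$ if $c$ is small. So $l^*$ is a local minimizer of $j_{\tau h}$ on $U$, and $l^*=\hat l_{\tau h}$ for a local solution of $(P_{\tau h})$. The bound $\|l_{\tau h}-\hat l_{\tau h}\|_{\ito}\le\tau\|l^*\|_U$ completes the proof.
\end{proof}

\end{document}
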